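# The local convex hull at a small fixed radius: the exponent 6/11 and its analogues in higher dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local convex hull of a sample is the union of the convex hulls of the observations lying within distance $r$ of an observation. We ask how fast it approaches the set obtained by applying the same construction to the whole support. The support is assumed smooth, and the density continuous and positive on it. In the plane, if some component of the support is not convex and $r$ is small and fixed, the expected missed area is asymptotic to a constant times $n^{-6/11}$. This is slower than the rate $n^{-2/3}$ of convex hulls. In $\mathbb R^d$, for small fixed $r$ and at boundary points whose least principal curvature is negative and simple, the gap between the two sets has order $n^{-8(d+1)/((d+2)(4d+3))}$ and a Weibull limit. We also find the law of the gap at a concave point of a planar support when $n^{-1/3}\ll r\ll1$. Its order increases with $r$ and changes form at $r=n^{-1/17}$.

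## 1 Introduction

Let $\mathcal X_n=\{X_1,\dots,X_n\}$ be an i.i.d. sample from a distribution $P_X$ with density $f$ and compact support $S\subset\mathbb R^d$, $d\ge2$. For a compact set $A$, put
$$H_r(A)=\bigcup_{w\in A}\operatorname{conv}\big(A\cap B(w,r)\big),$$
where $B(w,r)$ is the closed ball. The *local convex hull* of the sample is $\hat H_r=H_r(\mathcal X_n)$.

This estimator comes from ecology, where nearest-neighbour [10] and fixed-radius [9] versions are used to draw home ranges. Aaron and Bodart [1] studied it as an estimator of $S$. For a smooth support, a density bounded below and $r\asymp(\ln n/n)^{1/(d+1)}$, they obtained the rate $(\ln n/n)^{2/(d+1)}$ and showed that $\hat H_r$ is eventually homeomorphic to $S$. The related hull with arbitrary centres is used in manifold inference [2, 4, 7].

Two errors are mixed in such a rate. One is deterministic: the population hull $H_r=H_r(S)$ bridges the concavities of $S$. The other is the random set $H_r\setminus\hat H_r$, which is all that more data can remove once the radius has been chosen. How large is this random part?

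The natural guess is $n^{-2/(d+1)}$. This is the order of the volume missed by the convex hull in a smooth convex body, by Rényi and Sulanke [13] and Bárány [3]. The same exponent governs disc-polygons [8] and the known bounds for the $r$-convex hull at a fixed radius [12, 14]. For the local convex hull of a non-convex support, we know of no earlier rate at fixed $r$.

We show that the guess is wrong. In the plane the reason is the following. To come within $t$ of $\partial H_r$ above a concave arc, the sample must supply the two ends of a chord and a centre whose ball contains both. All three points must be within $O(t)$ of $\partial S$, and two of their distances must be within $O(t)$ of $r$. The whole figure may slide by $O(\sqrt t)$. There are about $n^3t^{11/2}$ such figures, which suggests $t=n^{-6/11}$. In higher dimension a chord has to be thickened into a facet, and the observations that do this live at a second scale.

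Section 2 gives the framework and the results. Sections 3, 4 and 5 contain the proofs of Theorems 1, 2 and 3. Section 6 works out an example.

## 2 General framework and main results

### 2.1 Notation and geometrical concepts

Throughout, $S$ is a compact $d$-manifold in $\mathbb R^d$ with $C^\infty$ boundary, and $f$ is continuous and positive on $S$. We write $|\cdot|$ for volume, $\sigma$ for surface measure and $\nu(p)$ for the outward unit normal at $p\in\partial S$.

Given $p\in\partial S$, we use orthonormal coordinates $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$ with origin $p$ and vertical direction $\nu(p)$. The line $y=0$ is called the *axis*. In a ball of radius independent of $p$,
$$S=\{z\le g(y)\},\qquad g(0)=0,\quad \nabla g(0)=0 .$$
Let $k=k(p)$ be the largest eigenvalue of $g''(0)$, that is, minus the least principal curvature. Put $k_+=\max(k,0)$.

**Definition 1.** The point $p$ is *simply concave* if $k(p)$ is positive and is a simple eigenvalue. In the plane this means $k(p)>0$.

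**Definition 2.** Let $h(p)$ and $\hat h_n(p)$ be the largest $z\in[-r,r]$ for which $(0,z)$ belongs to $H_r$ and $\hat H_r$ respectively, with value $-r$ if there is none. The *gap* at $p$ is
$$D_n(p)=h(p)-\hat h_n(p)\in[0,2r].$$

For $V\subset\partial S$, put $V^r=\{p+z\nu(p):p\in V,\ |z|\le r\}$. The Jacobian of these normal coordinates at height $h(p)$ is $j(p)=\det(I-h(p)g''(0))$.

Let $\Pi_n$ be a Poisson process of intensity $nf$, for real $n>0$, and let $D_n^*$ be the gap computed from $\Pi_n$. We use the Mecke formula [11] and the following case of [6, Theorem 3.1].

**Proposition 1.** *Let $N$ count the $m$-element subsets of a Poisson process with finite diffuse intensity that belong to a given measurable family. Then*
$$|\mathbb P(N=0)-e^{-\mathbb EN}|\le2(\operatorname{Var}N-\mathbb EN).$$

By the Mecke formula, $\operatorname{Var}N-\mathbb EN$ is the expected number of ordered pairs of distinct counted subsets that share a point.

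### 2.2 Main results

Put
$$\beta=\frac{8(d+1)}{(d+2)(4d+3)},\qquad \gamma=\frac{4d+3}{2}.$$

**Theorem 1.** *Let $V\subset\partial S$ be a compact set of simply concave points. There is $r_0>0$ such that, for each fixed $r<r_0$, there is a function $\Lambda_r:V\to(0,\infty)$ with*
$$\mathbb P\big(n^\beta D_n(p)>t\big)\longrightarrow e^{-\Lambda_r(p)t^\gamma}\qquad(p\in V,\ t>0),\tag{1}$$
$$n^\beta\,\mathbb E\big|(H_r\setminus\hat H_r)\cap V^r\big|\longrightarrow\Gamma(1+1/\gamma)\int_V j\,\Lambda_r^{-1/\gamma}\,d\sigma .\tag{2}$$

For $d=2,3,4$ the exponent $\beta$ is $6/11$, $32/75$, $20/57$. It is always smaller than $2/(d+1)$. Simply concave points form an open set, so one such point forces the total expected missed volume to be at least of order $n^{-\beta}$ for small $r$. For $d\ge3$ we do not treat the rest of the boundary. In the plane we treat all of it, with no condition on inflection points or flat pieces.

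**Theorem 2.** *Let $d=2$. For every sufficiently small $r$, the limit*
$$C_r=\lim_{n\to\infty}n^{6/11}\,\mathbb E|H_r\setminus\hat H_r|$$
*exists and is finite. Moreover*
$$\lim_{r\to0}r^{-8/11}C_r=\Gamma\Big(\frac{13}{11}\Big)\Big(\frac{10395}{2048\sqrt2}\Big)^{2/11}\int_{\partial S}k_+^{9/11}f^{-6/11}\,d\sigma .\tag{3}$$
*In particular, $C_r>0$ for small $r$ unless every component of $S$ is convex.*

The constant $C_r$ is the right side of (2) with $V=\partial S$ and with $\Lambda_r$ as computed in Section 4. The integral in (3) plays the role of the affine perimeter in the Rényi–Sulanke formula.

The last result concerns radii that tend to zero.

**Theorem 3.** *Let $d=2$ and $k=k(p)>0$. Let $r=r_n\to0$ with $nr^3\to\infty$, and put*
$$\Psi_n(t)=\frac{64\sqrt2}{15}\,\frac{n^2f(p)^2}{\sqrt k}\int_0^{t/(kr)}(t-krv)^{5/2}\Big(1-e^{-2nf(p)v^2/(kr)}\Big)\,dv .$$
*Then $\sup_{t\ge0}|\mathbb P(D_n(p)>t)-e^{-\Psi_n(t)}|\to0$. In particular, $D_n(p)$ has, in probability, the exact order*
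$$\delta_n=\begin{cases}r^{2/7}n^{-4/7}&\text{if } r\le n^{-1/17},\\[2pt] r^{8/11}n^{-6/11}&\text{if } r\ge n^{-1/17}.\end{cases}$$

The last factor in $\Psi_n$ is asymptotically the probability that some observation can serve as a centre for a given chord. The transition at $n^{-1/17}$ thus comes from centring the balls at observations.

The functions $t\mapsto\Psi_n(t\delta_n)$ are convex and locally uniformly bounded, so the limit laws of $D_n/\delta_n$ have no atoms. Since $\delta_n\gg n^{-2/3}$, no deterministic correction of $\hat h_n(p)$ achieves precision $n^{-2/3}$ for these radii. At the planar radius $r\asymp(\ln n/n)^{1/3}$ of [1], the fluctuations have order $n^{-2/3}(\ln n)^{2/21}$. A larger radius increases the order of the fluctuations as well as that of the bias.

## 3 Proof of Theorem 1

### 3.1 Technical lemmas

The first three lemmas apply to all of $\partial S$, for $r$ small in terms of $S$.

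**Lemma 1.** *If $x=(0,z)\in\operatorname{conv}(S\cap B(w,r))$ and $|z|\le r$, then*
$$z\le(k_+/2+Cr)\,(r^2-\|x-w\|^2),$$
*where $C$ depends only on $S$.*

*Proof.* Write $x=\sum\alpha_ix_i$ as a convex combination of points $x_i=(y_i,z_i)\in S\cap B(w,r)$. Taylor's formula gives $z_i\le(k_+/2+Cr)\|x_i-x\|^2$. Moreover $\sum\alpha_i\|x_i-x\|^2=\sum\alpha_i\|x_i-w\|^2-\|x-w\|^2$. ∎

**Lemma 2.** *Let $\varepsilon=10^{-3}$, and let $A\subset S$ be compact and within Hausdorff distance $\varepsilon r$ of $S$. Then $H_r(A)$ contains all points of $S$ at distance at least $r/4$ from $\partial S$. For each $p$, the set $\{z\in[-r,r]:(0,z)\in H_r(A)\}$ is an interval containing $-r$.*

*Proof.* If $B(x,3\varepsilon r)\subset S$, then every half of this ball meets $A$. Hence
$$x\in\operatorname{conv}(A\cap B(x,3\varepsilon r)),\tag{4}$$
which gives the first assertion.

Suppose that $P=\operatorname{conv}(A\cap B(w,r))$, with $w\in A$, meets the axis at a height in $[-r,r]$. Let $x$ be its lowest point on the axis. It suffices to show that, if $x$ is above height $-r/4$, then $H_r(A)$ contains the segment from $x$ to $x-\frac r2\nu$. This segment ends below height $-r/4$ by Lemma 1.

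Separating $P$ from the ray below $x$ gives a unit vector $e$ with $\langle e,\nu\rangle\le0$ such that $x$ maximises $\langle e,\cdot\rangle$ on $P$. The point $w+(1-2\varepsilon)re$ is within $O(r^2)$ of $S$, hence within $2\varepsilon r$ of $A$. Therefore $\langle e,x-w\rangle\ge(1-4\varepsilon)r$, and the face of $P$ with normal $e$ has diameter at most $2\sqrt{8\varepsilon}\,r<r/5$.

Choose $w'\in A$ in this face. Then $\operatorname{conv}(A\cap B(w',r))$ contains $x$. By (4) it also contains $x-\frac r2\nu$. ∎

From here until the end of Section 4.1, $r$ is fixed and constants may depend on it.

**Lemma 3.** *Let $V\subset\partial S$ be compact. Suppose that (1) holds for $D_n^*$, with $\Lambda_r:V\to(0,\infty]$, and that there are $c,C,n_0>0$ with*
$$\mathbb P(D_n^*(p)\le Cn^{-\beta})\ge c\qquad(p\in V,\ n\ge n_0).\tag{5}$$
*Then (1) and (2) hold for the sample $\mathcal X_n$. If $V=\partial S$, the intersection with $V^r$ can be omitted.*

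*Proof.* Adding points can only decrease the gap, and $\Pi_n$ is a union of $m$ independent copies of $\Pi_{n/m}$. Thus
$$\mathbb P\big(n^\beta D_n^*(p)>Cm^\beta\big)\le(1-c)^m\qquad(1\le m\le n/n_0).$$
Since $D_n^*\le2r$, the second moments of $n^\beta D_n^*(p)$ are bounded uniformly in $n$ and $p$.

We can couple $\Pi_{n-n^{2/3}}\subset\mathcal X_n\subset\Pi_{n+n^{2/3}}$ outside an event of probability $O(e^{-cn^{1/3}})$. This transfers both the limit and the moment bound to $D_n$.

Lemma 2 applies to $S$, and to $\mathcal X_n$ outside an event of probability $O(e^{-cn})$. When it applies, $H_r\setminus\hat H_r\subset(\partial S)^r$ and
$$|(H_r\setminus\hat H_r)\cap V^r|=\int_V\big(jD_n+O(D_n^2)\big)\,d\sigma .$$
Uniform integrability and dominated convergence give (2). ∎

Now let $V$ be as in Theorem 1 and $p\in V$. Write $y=(y_1,y')\in\mathbb R\times\mathbb R^{d-2}$, with $g''(0)=\operatorname{diag}(k,K)$ and $kI-K$ positive definite. For $d=2$, all variables in $\mathbb R^{d-2}$ are to be omitted.

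Let $h_w$ be the largest height in $[-r,r]$ at which $\operatorname{conv}(S\cap B(w,r))$ meets the axis, or $-r$ if there is none. This function of $w$ is upper semicontinuous, and $h(p)=\max_{w\in S}h_w$.

**Lemma 4.** *There is $r_0>0$ such that the following holds for $r<r_0$ and $p\in V$. The numbers $\mu,\tau$ below are positive and the quadratic forms $Q$ are positive definite.*

*(a) The maximum of $h_w$ on $S$ is attained at a unique point $w_0=(s_0,g(s_0))\in B(p,r/10)$. As $w=(s,g(s)-u)\to w_0$ in $S$,*
$$h(p)-h_w=(1+o(1))\big(\mu_0u+Q_0(s-s_0)\big).$$

*(b) For $w$ near $w_0$ there are points $b_\pm\in\partial S\cap\partial B(w,r)$, within $r/10$ of $\pm re_1$, and weights $\lambda_\pm\ge1/3$ of sum one, with $\lambda_+b_++\lambda_-b_-=(0,h_w)$. There is an affine function*
$$\zeta(y,z)=h_w+\langle\eta,y\rangle-z$$
*that is nonnegative on $S\cap B(w,r)$ and vanishes there only at $b_\pm$.*

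*(c) The functions $u=g(y)-z$, $v=r-\|x-w\|$ and $\xi=y'-y_1\,y'(b_+)/y_1(b_+)$ are coordinates centred at each of $b_\pm$. In them,*
$$\zeta=\mu_\pm u+\tau_\pm v+Q_\pm(\xi)+o(|u|+|v|+\|\xi\|^2).$$

*Locally, all these objects depend smoothly on $(p,w)$ and the remainders are uniform.*

*Proof.* Put $y=rY$, $z=r^2Z$, $w=rW$ and $g_r(Y)=r^{-2}g(rY)$. The set $S\cap B(w,r)$ becomes
$$Z\le g_r(Y),\qquad \|Y-W_y\|^2+(rZ-W_z)^2\le1 .$$
These constraints extend smoothly to $r=0$. At $r=0$, $W=0$, consider the identity
$$\tfrac k2-Z=(g_0(Y)-Z)+\tfrac k2(1-\|Y\|^2)+\tfrac12\langle(kI-K)Y',Y'\rangle .$$
It shows that $Z$ has exactly two maximisers, $(\pm e_1,k/2)$. Both are nondegenerate: the constraints have independent gradients and positive multipliers, and the Hessian along their intersection is negative definite.

Hence, for $(r,W,\eta)$ near zero, $Z-\langle\eta,Y\rangle$ has a unique maximiser $b_\pm$ in a fixed neighbourhood of each of these points. It is nondegenerate and depends smoothly on the parameters. The two values $F_\pm$ exceed all values taken outside these neighbourhoods.

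We solve
$$F_+-F_-=0,\qquad \lambda Y(b_+)+(1-\lambda)Y(b_-)=0$$
for $(\eta,\lambda)$ near $(0,1/2)$. At the base point the differential of the left sides is
$$\big(-2\,d\eta_1,\ 2\,d\lambda,\ -(kI-K)^{-1}d\eta'\big),$$
which is invertible. So there is a smooth solution for $(r,W)$ in a neighbourhood of zero. The common value $F(r,W)$ of $F_\pm$ is $h_w/r^2$: the supporting hyperplane gives an upper bound, and the chord $[b_-,b_+]$ attains it. Undoing the scaling gives (b) and (c).

The computation of Lemma 1 gives $F(0,W)=\frac k2(1-\|W\|^2)$, with equality attained by the chord in direction $e_1$. In particular $h(p)\ge(k/2-O(r))r^2$. By Lemma 1, every maximiser $w\in S$ therefore has $W=o(1)$ as $r\to0$.

Differentiating the constrained maxima gives, in the original coordinates,
$$\nabla_wh_w=\sum_\pm\lambda_\pm\tau_\pm(b_\pm-w)/r .$$
For $w\in S$ with $W$ small, both $b_\pm$ are higher than $w$. The vertical derivative is then positive, so the maximisers lie on $\partial S$. There $F$, as a function of $W_y$, tends in $C^2$ to $\frac k2(1-\|W_y\|^2)$. This proves (a).

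The argument allows $p$ as a further smooth parameter, and compactness of $V$ gives a common $r_0$. ∎

We next study a single local hull. Put $\rho=n^{-2/(d+2)}$. For $M\in(0,\infty]$, let $E_M(w,t)$ be the event that the convex hull of
$$\{x\in(\Pi_n\cup\{w\})\cap B(w,r):\zeta(x)\le M\rho\}$$
meets the axis at height at least $h_w-t$. The proof below uses, at the two scales $t$ and $\rho$, the parabolic rescaling familiar from random polytopes [5].

**Lemma 5.** *There are constants $a_M$, increasing to $a_\infty\in(0,\infty)$ as $M\to\infty$, such that*
$$\mathbb P(E_M(w,t))=(a_M+o(1))\,(t/\rho)^{(3d+2)/2}$$
*for each $M\in(0,\infty]$, whenever $n\to\infty$, $w\to w_0$ in $S$ and $0<t=o(\rho)$.*

*Proof.* By Lemma 4, on $S\cap B(w,r)$ we have
$$\|\xi\|^2+\operatorname{dist}(x,\{b_+,b_-\})^2\le C\zeta .\tag{6}$$
Integrating out $v$ in Lemma 4(c) shows that the image of $P_X$ near $b_\pm$ under $(\zeta,\xi)$ has a density. As $\epsilon\to0$, its value at $(\epsilon\zeta,\sqrt\epsilon\,\xi)$, divided by $\epsilon$, converges locally uniformly to
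$$\phi_\pm(\zeta,\xi)=c_\pm(\zeta-Q_\pm(\xi))_+,\qquad c_\pm>0 .\tag{7}$$
In particular, the part of $B(w,r)$ where $\zeta\le\epsilon$ has probability $O(\epsilon^{(d+2)/2})$.

*Step 1: the event requires two nearly aligned points.* On $E_M(w,t)$, some convex combination $\sum\alpha_ix_i$ has $y_1=0$, $\xi=0$ and $\zeta\le t$. Assign each point to the nearer of $b_\pm$. By (6) and the equation $y_1=0$, the two groups have total weights $\lambda_\pm+O(\sqrt t)$. So the point $x_\pm$ of least $\zeta$ in each group has $\zeta_\pm\le4t$ and $\xi_\pm=O(\sqrt t)$.

Let $\zeta_*$ be the least value of $\zeta$ among the other points of $(\Pi_n\cup\{w\})\cap B(w,r)$. These points carry weight at most $t/\zeta_*$, so
$$\alpha_\pm=\lambda_\pm+O(\sqrt t+t/\zeta_*).\tag{8}$$
By (6), their contribution to $\xi$ has norm at most $Ct/\sqrt{\zeta_*}$. Hence
$$\|\lambda_+\xi_++\lambda_-\xi_-\|\le Ct/\sqrt{\zeta_*}.\tag{9}$$
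This follows from (8) if $\zeta_*\ge t$, and from $\xi_\pm=O(\sqrt t)$ otherwise.

*Step 2: rescaling and domination.* By the Mecke formula, $\mathbb P(E_M)$ is an integral against $n^2P_X(dx_+)P_X(dx_-)$. The integrand is the probability that, after $x_\pm$ are added, they are the two minimal points and $E_M$ occurs. Substitute
$$\zeta_\pm=t\theta_\pm,\qquad\lambda_+\xi_+=\sqrt t\,\chi,\qquad\lambda_+\xi_++\lambda_-\xi_-=t\rho^{-1/2}\omega .$$
The variables $\theta_\pm,\chi$ stay bounded. By (7), the density of the image measure is $(t/\rho)^{(3d+2)/2}$ times a uniformly bounded function converging to
$$\psi(\theta_+,\theta_-,\chi)=(\lambda_+\lambda_-)^{-(d-2)}\,\phi_+(\theta_+,\chi/\lambda_+)\,\phi_-(\theta_-,-\chi/\lambda_-).$$
For $\|\omega\|\ge1$, (9) bounds the integrand by
$$\mathbb P(\zeta_*\le C\rho/\|\omega\|^2)\le C\|\omega\|^{-(d+2)}.$$
This is integrable at infinity in $\mathbb R^{d-2}$, so dominated convergence applies.

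*Step 3: the limit of the integrand.* Rescale the other points to $(\tilde\zeta_i,\tilde\xi_i)=(\zeta_i/\rho,\xi_i/\sqrt\rho)$. On each set $\{\tilde\zeta\le L\}$ they converge in total variation to a Poisson process of intensity $\phi_++\phi_-$. In particular, $x_\pm$ are minimal with probability tending to one. Define
$$\mathcal N_M(\omega)=\inf\Big\{\sum\pi_i\tilde\zeta_i:\ \pi_i\ge0,\ \sum\pi_i\tilde\xi_i=-\omega\Big\},$$
using finitely many points with $\tilde\zeta_i\le M$. For $d=2$ this is zero.

The number $\mathcal N_M(\omega)$ is the gauge at $-\omega$ of the convex hull of $0$ and the vectors $\tilde\xi_i/\tilde\zeta_i$. For the limit process, this hull almost surely contains a neighbourhood of $0$ once $M$ is large. By (6), $\|\tilde\xi_i/\tilde\zeta_i\|\le C\tilde\zeta_i^{-1/2}$ both before and after the limit. So, with probability tending to one as $L\to\infty$, points with $\tilde\zeta_i>L$ do not affect the gauge. After coupling, we may therefore compute it from a fixed finite configuration.

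If $E_M$ occurs, write the weights of the other points as $\alpha_i=(t/\rho)\pi_i$. By (8), the conditions on $\xi$ and $\zeta$ become
$$\sum\pi_i\tilde\xi_i=-\omega+o(1),\qquad\lambda_+\theta_++\lambda_-\theta_-+\sum\pi_i\tilde\zeta_i\le1+o(1).$$
Lower semicontinuity of the gauge gives $\lambda_+\theta_++\lambda_-\theta_-+\mathcal N_M(\omega)\le1$ in the limit.

Conversely, suppose that this inequality is strict. If $d=2$, the chord $[x_-,x_+]$ realises $E_M$. If $d\ge3$ and $\omega\ne0$, the infimum is almost surely attained by $d-2$ linearly independent vectors $\tilde\xi_i$ with positive coefficients. Use these points and $x_\pm$ to solve $\sum\alpha_i=1$, $y_1=0$, $\xi=0$. After $\alpha_\pm$ are eliminated with the first two equations, the system tends to the invertible system $\sum\pi_i\tilde\xi_i=-\omega$. Its solution is eventually positive and has $\zeta<t$, so $E_M$ occurs.

Equality has probability zero for almost every $\theta_\pm$. The lemma therefore holds with
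$$a_M=\int\psi(\theta_+,\theta_-,\chi)\,\mathbb P\big(\lambda_+\theta_++\lambda_-\theta_-+\mathcal N_M(\omega)<1\big)\,d\theta_+\,d\theta_-\,d\chi\,d\omega .$$
Step 2 gives $a_\infty<\infty$. Almost surely, $\mathcal N_\infty$ is finite, homogeneous and equal to $\mathcal N_M$ for large $M$. Hence $a_M\uparrow a_\infty>0$. ∎

### 3.2 Proof of Theorem 1

Put $\delta=n^{-\beta}$, so that $\delta=o(\rho)$. Fix $t_0>0$ and set
$$t=t_0\delta,\qquad U=\{w\in S:h(p)-h_w<t\},\qquad t_w=t-h(p)+h_w .$$
Almost surely, $D_n^*(p)\le t$ if and only if $E_\infty(w,t_w)$ occurs for some $w\in\Pi_n\cap U$.

By Lemma 4(a), $P_X(h(p)-h_w\le\epsilon)\sim c_0\epsilon^{(d+1)/2}$ as $\epsilon\to0$, with $c_0>0$. Also
$$n\,t^{(d+1)/2}(t/\rho)^{(3d+2)/2}=t_0^\gamma .$$
Writing $q_M(w)=\mathbb P(E_M(w,t_w))$, Lemma 5 gives
$$n\int_Uq_M\,dP_X\longrightarrow c_1a_Mt_0^\gamma,\qquad c_1=c_0\int_0^1(1-\epsilon)^{(3d+2)/2}\,d\big(\epsilon^{(d+1)/2}\big).\tag{10}$$

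Let $M$ be finite. For large $n$, the event $E_M(w,t_w)$ depends only on the points in
$$A_w=\{x\in S\cap B(w,r):\zeta(x)\le M\rho\},$$
and $A_w$ is disjoint from $U$.

Suppose $x\in A_w\cap A_{w'}$ with $w,w'\in U$. Then $\|x-w\|$ and $\|x-w'\|$ are both $r+O(\rho)$. Moreover $w,w'=w_0+O(\sqrt\delta)$, and $x=b_\pm(w_0)+O(\sqrt\rho)$ for one of the signs. Subtracting the squared distances gives
$$\langle w'-w,\ b_\pm(w_0)-w_0\rangle=O(\rho).$$
The set $U$ lies in a box with tangential sides $O(\sqrt\delta)$ and normal side $O(\delta)$. The vectors $b_\pm(w_0)-w_0$ are not normal to $\partial S$ at $w_0$. So, for given $w$, the expected number of such $w'\in\Pi_n$ is
$$O\big(n\rho\,\delta^{d/2}\big)=O\big((\delta/\rho)^{d/2}\big)\longrightarrow0 .$$

Call $w\in\Pi_n\cap U$ *isolated* if there is no such $w'\ne w$. The sum of $q_M(w)$ over $\Pi_n\cap U$ tends to $c_1a_Mt_0^\gamma$ in probability, because its variance is $O(\sup_Uq_M)=o(1)$. The contribution of the non-isolated points has expectation $o(1)$. Given $\Pi_n\cap U$, the events attached to isolated points are independent. Hence the probability that no $E_M(w,t_w)$ occurs tends to $\exp(-c_1a_Mt_0^\gamma)$.

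By (10), replacing $E_M$ by $E_\infty$ changes this probability by at most $c_1(a_\infty-a_M)t_0^\gamma+o(1)$. Letting $M\to\infty$ proves (1) for $D_n^*$, with $\Lambda_r(p)=c_1a_\infty$.

By the uniformity in Lemma 4, the same proof gives the same limit for $D_n^*(p_n)$ whenever $p_n\to p$. Compactness of $V$ then gives (5), and Lemma 3 concludes. ∎

## 4 Proof of Theorem 2

### 4.1 Existence of the limit

Here $\delta=n^{-6/11}$. We verify the hypotheses of Lemma 3 for $V=\partial S$.

Fix $p$. A triple $(a,w,b)\in S^3$ is *admissible* if $a,b\in B(w,r)$, $a_1<0<b_1$, and $[a,b]$ crosses the axis at a height $\ell\in[-r,r]$. Almost surely, the top of the sample hull on this part of the axis is the largest $\ell$ over admissible triples of observations.

An admissible triple is *optimal* if $\ell=h(p)$. Suppose $h(p)>0$. Optimal triples then exist, because a boundary point of a planar convex hull lies on a segment between two generating points. The admissible triples with $\ell\ge h(p)/2$ form a compact set, because $\ell\le C|a_1|b_1$. Their chords have slope $O(r)$, since $\ell\ge0$, $a_2\le Ca_1^2$ and $b_2\le Cb_1^2$. The constants in this paragraph depend only on $S$.

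**Case 1: $h(p)=0$, or some optimal triple has $\|a-b\|\le3r/2$.** If $h(p)=0$, take $a=b=p$. Consider the disc of radius $r/20$ centred $r/10$ below the midpoint of $[a,b]$. It lies in $S$, and each of its points is within $0.9r$ of both $a$ and $b$.

If $h(p)>0$, it follows that $(a,b)$ is a local maximiser of $\ell$ on $S^2$. The line $ab$ is then tangent to $\partial S$ at both points. If $h(p)=0$, use the tangent line at $p$.

The parts of the layer $0\le g(y)-z\le t$ over $[a_1-\sqrt t,a_1)$ and $(b_1,b_1+\sqrt t]$ have area $t^{3/2}$. They lie at most $Ct$ below this line. One point in each of them and one in the disc give $D_n^*(p)\le Ct$. So, for small $t$ and uniformly in $p$,
$$\mathbb P(D_n^*(p)>Ct)\le3e^{-cnt^{3/2}}.$$
This gives (5), and (1) with $\Lambda_r(p)=\infty$.

**Case 2: $h(p)>0$ and every optimal triple has $\|a-b\|>3r/2$.** Introduce
$$s=w_1,\qquad u_x=g(x_1)-x_2\quad(x=a,w,b),\qquad v_x=r-\|x-w\|\quad(x=a,b),$$
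and put $\mathbf u=(u_a,u_w,u_b,v_a,v_b)$. Write $T_x=(1,g'(x_1))$ and $e_x=(x-w)/\|x-w\|$. Differentiation gives
$$\langle e_x,T_x\rangle\,dx_1=\langle e_x,T_w\rangle\,ds-dv_x+e_{x,2}(du_x-du_w)\qquad(x=a,b).\tag{11}$$

At an optimal triple, $w_1-a_1$ and $b_1-w_1$ are at least $r/3$. So $(s,\mathbf u)$ are coordinates on a neighbourhood of size independent of $p$, with uniformly bounded derivatives. Their Jacobian is
$$J=|\langle e_a,T_a\rangle\langle e_b,T_b\rangle|^{-1},$$
and $\partial_sa_1,\partial_sb_1\in[1/2,2]$. Apart from $a_1<0<b_1$, the local constraints are $\mathbf u\ge0$. In particular $\partial_s\ell=0$ at an optimal triple $(s^*,\mathbf u^*)$.

Consider a family of triples contained in a bounded number of boxes
$$|s-s^*|\le M\sqrt\delta,\qquad\|\mathbf u-\mathbf u^*\|_\infty\le M\delta .$$
Let $N$ count its members in $\Pi_n$. Since $n^3\delta^{11/2}=1$, we have $\mathbb EN=O(1)$. Within a box, any one point of a triple determines the other two up to $O(\delta)$. Hence $\operatorname{Var}N-\mathbb EN=O(n\delta^2)=O(n^{-1/11})$, and Proposition 1 gives
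$$\mathbb P(N=0)=e^{-\mathbb EN}+O(n^{-1/11}).\tag{12}$$

To prove (5), choose an optimal triple and assume by symmetry that $b_1\ge|a_1|$. Take the box
$$s-s^*\in[-2\sqrt\delta,-\sqrt\delta],\qquad\mathbf u-\mathbf u^*\in[0,\delta]^5 .$$
For large $n$, uniformly in $p$, the point $a$ has moved to the left and $b_1$ is still positive. So its triples are admissible. They satisfy $\ell\ge h(p)-C\delta$, and $\mathbb EN\ge c$. Now (12) gives (5).

To prove (1), call an optimal triple *regular* if $\partial_s^2\ell$ and the five derivatives $\partial_i\ell$ with respect to $\mathbf u$ are all nonzero. They are then negative, and $\mathbf u^*=0$.

Suppose that some optimal triple is not regular. Take a box with a corner at this triple, with side $\sqrt{\epsilon\delta}$ in $s$ and sides $\epsilon\delta$ in $\mathbf u\ge\mathbf u^*$. Stretch by a factor $M$ one side that corresponds to a vanishing derivative. On this box $\ell\ge h(p)-C\epsilon\delta-o(\delta)$, while $\mathbb EN\ge c_\epsilon M$. Apply (12), and let $M\to\infty$ and then $\epsilon\to0$. We obtain (1) with $\Lambda_r(p)=\infty$.

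If all optimal triples are regular, they are isolated and hence finite in number. Near each of them,
$$h(p)-\ell=(1+o(1))\Big(\tfrac12|\partial_s^2\ell|(s-s^*)^2+\sum_{i=1}^5|\partial_i\ell|\,\mathbf u_i\Big).$$
By compactness, all admissible triples with $\ell\ge h(p)-t\delta$ lie in boxes of the kind used in (12). Integrating over this set gives (1) with
$$\Lambda_r(p)=\frac{\sqrt{2\pi}}{\Gamma(13/2)}\sum_{\text{optimal triples}}\frac{f(a)f(w)f(b)\,J}{|\partial_s^2\ell|^{1/2}\prod_{i=1}^5|\partial_i\ell|}.\tag{13}$$

Lemma 3 now shows that $C_r=\Gamma(13/11)\int_{\partial S}j\,\Lambda_r^{-2/11}d\sigma$ exists and is finite.

### 4.2 The constant for small radii

From now on, constants do not depend on $r$. Let $m$ be the slope of $[a,b]$, and put
$$\lambda_a=\frac{b_1}{b_1-a_1},\qquad\lambda_b=1-\lambda_a,\qquad\tau_x=\lambda_x\frac{g'(x_1)-m}{\langle e_x,T_x\rangle}.$$
Since $d\ell=\sum_{x=a,b}\lambda_x(dx_2-m\,dx_1)$, formula (11) gives
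$$-\frac{\partial\ell}{\partial v_x}=\tau_x,\qquad-\frac{\partial\ell}{\partial u_x}=\lambda_x-\tau_xe_{x,2},\qquad-\frac{\partial\ell}{\partial u_w}=\tau_ae_{a,2}+\tau_be_{b,2}.\tag{14}$$

On $\mathbf u=0$, the quotient $\ell/r^2$ is a smooth function of $(r,s/r)$, equal to $\frac k2(1-(s/r)^2)$ at $r=0$. Uniformly in $p$ and $|s|\le r$, we therefore have
$$\partial_s\ell=-ks+O(r^2),\qquad\partial_s^2\ell=-k+O(r).\tag{15}$$
Taylor's formula also gives $J=1+O(r^2)$, $\tau_x=\lambda_x(k+O(r))r$, and
$$e_{a,2}=k(r/2-s)+O(r^2),\qquad e_{b,2}=k(r/2+s)+O(r^2).$$
By (13) and (14), at every $p$,
$$r^4\Lambda_r(p)\ge c\,(|k|+r)^{-9/2}.\tag{16}$$

If $k<0$, then $h(p)=0$ and $\Lambda_r(p)=\infty$ for small $r$. If $k=0$, then (16) gives $r^4\Lambda_r(p)\to\infty$.

If $k>0$, Theorem 1 shows that $\Lambda_r(p)<\infty$ for small $r$, so all optimal triples are regular. By (15) there is just one, with $s^*=O(r^2)$. The five quantities in (14) are then asymptotic to $kr/2$ (twice), $1/2$ (twice) and $k^2r^2/2$. Thus
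$$r^4\Lambda_r(p)\longrightarrow\frac{32\sqrt{2\pi}}{\Gamma(13/2)}\,\frac{f(p)^3}{k^{9/2}}=\frac{2048\sqrt2}{10395}\,\frac{f(p)^3}{k^{9/2}}.$$
Since $j\to1$ uniformly, dominated convergence with (16) proves (3). ∎

## 5 Proof of Theorem 3

Write $\delta=\delta_n$. We have
$$\Psi_n(t)\asymp\min\big(n^2t^{7/2}/r,\ n^3t^{11/2}/r^4\big),$$
so by monotonicity it suffices to treat sequences $t\asymp\delta$. By the coupling in Lemma 3, we may work with $\Pi_n$. The assumptions on $r$ imply
$$\delta=o(r^2),\qquad n\delta^2/r\to0,\qquad n\delta^{3/2}\to\infty .\tag{17}$$

*The chords.* We have $h(p)\sim kr^2/2$, and every admissible triple satisfies
$$\ell\le(k/2+Cr)|a_1|b_1-\lambda_au_a-\lambda_bu_b .$$
So $\ell\ge h(p)-t$ forces $a_1\sim-r$, $b_1\sim r$ and $u_a,u_b=o(r^2)$.

For a pair $(a,b)$ with these properties, let $w^\circ=(s,g(s))$ be the point where its perpendicular bisector meets $\partial S$ near $p$. Put $v=r-\|a-w^\circ\|$. Then $s,v=o(r)$, and $(s,u_a,u_b,v)$ are coordinates for the pair, with Jacobian $2+o(1)$.

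*The possible centres.* These form the set $L=S\cap B(a,r)\cap B(b,r)$. Take orthonormal coordinates $(\alpha,\varrho)$ at $w^\circ$, with $\alpha$ parallel to the chord and $\varrho$ pointing downwards. Let $l\sim r$ be half the length of the chord, and $q\sim kr^2/2$ its distance from $w^\circ$. The intersection of the two balls is
$$2l|\alpha|+\alpha^2+2q\varrho+\varrho^2\le2rv-v^2,$$
and $\partial S$ is a graph through the origin with slope $O(r)$.

Hence $L$ is nonempty exactly when $v\ge0$. In that case it lies in $B(p,r/2)$ and in a strip $|y-s|\le Cv$, and
$$|L|=(2+o(1))\int_0^\infty\Big(v-\frac{kr\varrho}2-\frac{\varrho^2}{2r}\Big)_+d\varrho .$$
This is at most $(1+o(1))\,2v^2/(kr)$, with asymptotic equality if $v=o(r^3)$. If instead $v\ge cr^3$ and $v\asymp\delta/r$, then $n|L|\ge c'n\delta^{3/2}/r\to\infty$. In both cases, for $v\asymp\delta/r$,
$$\mathbb P(\Pi_n\cap L\ne\emptyset)\sim1-e^{-2nf(p)v^2/(kr)}.\tag{18}$$

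*The count.* For $v\ge0$, formulas (14) and (15), with $u_w=0$ and $v_a=v_b=v$, give
$$h(p)-\ell=(1+o(1))\Big(\frac k2(s-s^*)^2+\frac{u_a+u_b}2+krv\Big).$$
Let $N$ count the pairs in $\Pi_n$ with $\ell\ge h(p)-t$ and $\Pi_n\cap L\neq\emptyset$. Then $D_n^*(p)>t$ exactly when $N=0$.

For $T\ge0$, the set of $(s,u_a,u_b)$ with $u_a,u_b\ge0$ and $\frac k2(s-s^*)^2+\frac12(u_a+u_b)\le T$ has volume $\frac{32\sqrt2}{15}k^{-1/2}T^{5/2}$. Together with the Jacobian and (18), this gives $\mathbb EN=\Psi_n(t)+o(1)$. Here the range $v\le\epsilon\delta/r$ contributes only $O(\epsilon)$ to either side.

Condition on $\Pi_n\cap B(p,r/2)$, and let $\bar N$ be the conditional mean of $N$. Two sets $L$ are disjoint unless their values of $s$ differ by $O(\delta/r)$. The pairs with $\ell\ge h(p)-t$, $v\ge0$ and $s$ in such a range have intensity mass $O(n^2\delta^4/r^2)$. By (17),
$$\operatorname{Var}\bar N=O(n^2\delta^4/r^2)\,\mathbb EN\longrightarrow0 .$$

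Finally, one end of a counted chord confines the other to a set of area $O(\delta^2/r)$. Proposition 1, applied conditionally, gives
$$\mathbb P(N=0)=\mathbb Ee^{-\bar N}+O(n\delta^2/r)=e^{-\Psi_n(t)}+o(1).\qquad∎$$

## 6 An example

Let $f$ be constant on a planar annulus of inner radius $1$, and let $r=2\sin\theta$ be small. The outer circle contributes nothing to $C_r$. On the inner circle the unique optimal triple is the symmetric one, and the hole of $H_r$ has radius $\cos2\theta$.

The five quantities in (14) are $\sin\theta$ (twice), $\frac12\cos2\theta$ (twice) and $2\sin^2\theta$. Also $J=\cos^22\theta/\cos^2\theta$ and $j=|\partial_s^2\ell|=\cos2\theta$. By (13), the expected area of the estimated hole exceeds its limit $\pi\cos^22\theta$ by
$$(1+o(1))\;2\pi\,\Gamma\Big(\frac{13}{11}\Big)\cos2\theta\left(\frac{10395\,\sin^4\theta\,\cos^2\theta\,\sqrt{\cos2\theta}}{128\sqrt2}\right)^{2/11}(nf)^{-6/11}.$$
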